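# Nonlinear Activation Compression: Adaptive Linear Sketches Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank activation compression has guarantees for linear operators. For nonlinear operators, it has been unclear which activations can be compressed at all, and whether a better code could succeed where linear sketches fail. We show that, for Gaussian inputs, one linear method competes with every code on every operator. Suppose some compressor stores $S$ bits and recovers the Jacobian with root mean square error $\varepsilon$. Then $p-1$ rounds of $k$ linear measurements, chosen by a greedy eigenvector rule, recover it with error
$$p^{O(p)}\big(\varepsilon+\sigma(S/k)^{1/6}\big)+\tau_p .$$
Here $\sigma^2$ is the variance of the Jacobian, and $\tau_p$ is the error of truncating the operator at Hermite degree $p$. No dimension appears, and $k$ need only be linear in $S$. With a converse, this characterizes the activation memory of operators with uniformly small Hermite tails. The number of rounds is optimal, and the constant must grow at least exponentially in $p$. As an application, softmax attention needs a constant number of bits per query, key and value entry under any compressor.

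## 1 Introduction

Backpropagation keeps the input of each operator until the backward pass reaches it, and these activations take much of the memory used to train a language model. A popular remedy is to keep only a low-rank sketch of each one.

Wei et al. (2026) analyze this remedy one operator at a time. They show that substituting a reconstructed activation always preserves the input gradient if and only if the operator is affine. For other operators, the error travels to earlier layers. Their method therefore leaves nonlinear activations untouched, and these account for 13.3 GB of the 26.4 GB that remain in their LLaMA3-3B estimate.

Their criterion concerns exact gradients and one particular decoder. It leaves two questions open. (i) Can an arbitrary code, such as a learned encoder or a vector quantizer, compress a nonlinear operator much better than a linear sketch? (ii) What determines the memory that a given operator needs?

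For general estimation problems, the answer to (i) is yes. The value of $\|x\|^2$ for a $d$-dimensional Gaussian $x$ can be stored to within a small fraction of its standard deviation in $O(1)$ bits. By contrast, $\ell$ adaptive linear measurements explain only a fraction $\ell/d$ of its variance.

We prove that no such gap occurs when the target is a Jacobian of bounded degree. The reason is the symmetry of higher derivatives. A short code for the Jacobian constrains each derivative tensor with respect to every pair of its input indices. We show that these constraints together force the tensor to be small outside $O(S)$ input directions. Measuring those directions lowers the effective degree by one, and repeating the step recovers the Jacobian.

Our contributions are the following. (i) We prove that adaptive linear sketching is a universal activation compressor, with dimension-free bounds that are linear in the memory. (ii) We characterize compressible operators and derive memory and variance lower bounds against all compressors, including for attention. (iii) We show that the number of rounds and an exponential dependence on the degree are necessary.

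## 2 Related Work

**Activation Compression Methods and Theory.** Existing methods use quantization (Chen et al., 2021), few-bit derivatives of elementwise functions (Novikov et al., 2023), or projections (Shamshoum et al., 2025; Wei et al., 2026). The closest optimality result is that of PRAC (Li, Zhang and Fang, 2026). It minimizes the worst-case variance of the reconstructed activation among unbiased projections, and its gradient guarantee concerns linear layers. Çakar et al. (2026) bound gradient error by reconstruction error when the Jacobian is Lipschitz. Bakong et al. (2026) track the variance of randomized vector–Jacobian products through a network. We instead compare with all encoders and decoders, separately for each operator.

**Structure of Functions with Simple Derivatives.** The algebraic ancestor of our problem is the study of polynomials with degenerate Hessian (Gordan and Noether, 1876). Eldan (2018) shows that Gibbs measures of functions with low gradient complexity are near mixtures of product measures. Kane (2012) decomposes poorly anticoncentrated Gaussian polynomials, and Cohen and Moshkovitz (2021) relate the analytic and partition ranks of tensors. The last two results produce factors of lower degree, whereas we need linear measurements. Li, Nguyen and Woodruff (2014) prove a reduction to linear sketches in turnstile streaming, which is similar in spirit but uses a different mechanism.

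**Techniques.** One round of our method is the active subspace construction (Constantine et al., 2014) applied to the Jacobian. Lowering the degree round by round is a device from decision tree complexity (see Buhrman and de Wolf, 2002). Our main tensor lemma is modeled on pendant pairs of symmetric submodular functions (Queyranne, 1998), with entanglement across a cut in the role of the cut function. Its merging step is inspired by quantum state merging and split-transfer (Horodecki et al., 2007; Dutil and Hayden, 2010). We also use the row–column decomposition and the iterated moment bound from noncommutative Khintchine theory (Lust-Piquard and Pisier, 1991; Haagerup and Pisier, 1993; Cadilhac, 2019). We prove the forms that we need.

## 3 Theoretical Framework for Nonlinear Activation Compression

This section defines the two kinds of compressor and compares them. All proofs are in Appendix A.

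### 3.1 Compression Mechanism and Definitions

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$.

**Definition 3.1.** Let $x\sim N(0,I_d)$. An *operator* is a map $f:\mathbb R^d\to\mathbb R^m$ such that $f(x)$ and its weak Jacobian $J=Df(x)$ are square integrable. For a random message $M$, put
$$\operatorname{err}(M)=\|J-\mathbb E[J\mid M]\|_{L^2},\qquad e(S)=\inf\{\operatorname{err}(M): I(x;M)\le S\text{ bits}\},$$
where $I(x;M)$ is mutual information. Let $\sigma=e(0)=\|J-\mathbb EJ\|_{L^2}$.

An *adaptive linear sketch* works in rounds. In each round it chooses vectors, using only earlier answers, and records their inner products with $x$. Its transcript is denoted by $\omega$.

Let $f_{\le p}$ be the orthogonal projection of $f$ onto polynomials of degree at most $p$, and let $\tau_p=\|Df-Df_{\le p}\|_{L^2}$.

The vector $x$ contains all tokens, so joint coding across tokens is allowed. The operator may be an entire block with arbitrary fixed weights. Every code that stores $S$ bits satisfies $I(x;M)\le S$, even when $M$ also includes a shared random seed. Random projection is a one-round sketch. Basic randomized SVD has two rounds: it records $X\Omega$, and then $Q^\top X$ for an orthonormal basis $Q$ of the range of $X\Omega$.

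The quantity $\operatorname{err}(M)$ is the error passed upstream. If the incoming gradient $G$ is independent of $(x,M)$ with $\mathbb EGG^\top=I$, the best estimate of $J^\top G$ from $(M,G)$ is $\mathbb E[J\mid M]^\top G$. Its root mean square error is $\operatorname{err}(M)$. Other input means and covariances, and other covariances of $G$, are handled by composing $f$ with affine maps, which weights the error accordingly.

We always have $\tau_p\to0$ as $p\to\infty$. The tail vanishes for polynomials of degree at most $p$, and $\tau_p^2\le\mathbb E\|D^2f\|^2/p$ when the Hessian is square integrable.

### 3.2 Arbitrary Codes vs. Linear Sketches: Optimality and Characterization

**I. Can a code beat linear sketching?** Section 4 defines the *curvature sketch*. It depends only on $f$, $p$ and $k$, and takes at most $k$ measurements in each of $p-1$ rounds.

**Theorem 3.2.** *For every operator $f$, all integers $p\ge2$ and $k\ge1$, and every $S\ge0$, the curvature sketch satisfies*
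$$\operatorname{err}(\omega)\le C_p\Big(e(S)+\sigma\,(S/k)^{1/6}\Big)+\tau_p,$$
*where $C_p=p^{O(p)}$ depends only on $p$.*

The linear relation between $k$ and $S$ matters. A bound such as $k=S^2$ would say nothing once $S\ge\sqrt d$, while Theorem 3.2 remains informative for all $S=o(d)$.

**II. What determines the memory of an operator?** An exact measurement is a real number, so we must also convert measurements back to bits.

**Theorem 3.3.** *Suppose an adaptive linear sketch with $\ell$ measurements in total has error $\eta$. Then, for every $p\ge2$ and $\delta\in(0,1)$,*
$$e\Big(\tfrac{\ell}{2}\log_2\tfrac{2p}{\delta^2}\Big)\le\eta+\delta\sigma+\sqrt2\,\tau_p .$$

Mutual information can in turn be converted to storage. With a shared seed, a message with $I(x;M)\le S$ can be simulated exactly by a prefix-free code of expected length at most $S+\log_2(S+1)+5$ (Li and El Gamal, 2018).

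**Corollary 3.4.** *Consider a family of non-affine operators, of any dimensions, on which $\tau_p/\sigma\to0$ uniformly. Assign each operator a number $s_f\ge1$. The following are equivalent.*

*(a) For every $\delta>0$ there is $C$ such that $e(Cs_f)\le\delta\sigma$ throughout the family.*

*(b) For every $\delta>0$ there are $p$ and $C$ such that the curvature sketch with $k=\lceil Cs_f\rceil$ has error at most $\delta\sigma$ throughout the family.*

In this sense, the activation memory of an operator is the number of adaptive linear measurements that determine its Jacobian. Affine operators are those for which no measurement is needed.

### 3.3 Memory Lower Bounds and Gradient Variance

Define the positive semidefinite *curvature matrix* $\Gamma$ by
$$u^\top\Gamma u=\mathbb E\|\partial_uDf_{\le p}(x)\|^2 .$$
When $\Gamma\neq0$, let $\kappa=\operatorname{tr}\Gamma/\|\Gamma\|_{\rm op}$ be its effective rank.

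**Theorem 3.5.** *(a) For every $S\ge0$,*
$$\sqrt{\sigma^2-\tau_p^2}\le C_p\Big(e(S)+\sigma\,(S/\kappa)^{1/6}\Big).$$

*(b) Suppose $\sigma^2-\tau_p^2\ge b\sigma^2$ with $b>0$. There is $c=c(p,b)>0$ such that $e(c\kappa)\ge c\sigma$. Moreover, let $\hat J$ be decoded from a message with $I(x;M)\le S$, where $0<S\le c\kappa$. If $\mathbb E[\hat J\mid x]=J$, then*
$$\mathbb E\|\hat J-J\|^2\ge\frac{c^3\sigma^2\kappa}{2S}.$$

The spectrum of one matrix therefore gives a lower bound against every compressor.

## 4 Iterated Curvature Sketching

The method measures the directions in which the Jacobian is expected to change fastest, given what is already known. Let $F=Df_{\le p}$. Start with the empty transcript $\omega_0$ and the unmeasured subspace $\mathcal K_0=\mathbb R^d$. For $t=0,\dots,p-2$:

1. Form the symmetric matrix $\Gamma_t$ on $\mathcal K_t$ given by $u^\top\Gamma_tu=\mathbb E[\|\partial_uF(x)\|^2\mid\omega_t]$.
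2. Record the coordinates of $x$ along its top $k$ eigenvectors, or along all of them if $\dim\mathcal K_t\le k$. This gives $\omega_{t+1}$.
3. Let $\mathcal K_{t+1}$ be the orthogonal complement of these vectors in $\mathcal K_t$.

Given $\omega_t$, the input is a known vector plus a standard Gaussian on $\mathcal K_t$, so the expectations above are ordinary Gaussian integrals. Only $\omega=\omega_{p-1}$ is stored. The directions can be regenerated from it and from the weights.

The usual backward routine can serve as the decoder. Reconstruct $\hat x$ by filling the unmeasured subspace with fresh Gaussian noise, and evaluate $Df(\hat x)$. Since $x$ and $\hat x$ are independent and identically distributed given $\omega$, the error is exactly $\sqrt2\operatorname{err}(\omega)$.

## 5 Examples and Analysis

### 5.1 Transformer Operators

For a fixed non-affine elementwise function such as SiLU, $\Gamma$ is a nonzero multiple of the identity for some $p$. Thus $\kappa=d$, and small error requires $\Omega(d)$ bits. Attention has a dense Jacobian with dependent entries and is not Lipschitz, but Theorem 3.5 still applies.

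**Theorem 5.1.** *Let $f(Q,K,V)=\operatorname{softmax}(QK^\top/\sqrt h)V$, where $Q,K,V\in\mathbb R^{n\times h}$, $n\ge2$ and $h\ge128$. For an absolute constant $c>0$,*
$$e(c\,nh)\ge c\,\|J\|_{L^2}.$$

RMSNorm behaves differently. On a token of width $h\ge3$, its Jacobian is $\frac{\sqrt h}{\|x\|}\big(I-\frac{xx^\top}{\|x\|^2}\big)$. Hence $\mathbb E\|J-I\|^2=O(1)$, while $\mathbb E\|J\|^2\asymp h$. In our model its input gradient has relative error $O(h^{-1/2})$ with nothing stored.

### 5.2 Tightness of the Guarantees

**Theorem 5.2.** *(a) Fix $p\ge3$ and let $s\to\infty$. For inputs $y,y'\in\mathbb R^s$ and $Z_1,\dots,Z_{p-2}\in\mathbb R^{s\times s}$, let*
$$f=s^{-(p-1)/2}\,y'^\top Z_{p-2}\cdots Z_1y .$$
*This operator has degree $p$ and $\sigma^2=p$. Its Jacobian is determined exactly by $p-1$ rounds of $2s$ measurements. Every sketch with $p-2$ rounds and $o(s^2)$ measurements has error at least $1-o(1)$.*

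*(b) For $f(x)=\max_ix_i$, we have $e(\log_2d)=0$. Every adaptive linear sketch with $o(d/\log^3d)$ measurements has error $1-o(1)$. Moreover, any constant valid in Theorem 3.2 satisfies $C_p\ge e^{\Omega(p)}$.*

Part (a) also gives an operator with no affine component that depends on all $d$ inputs and, by Theorem 3.3, needs only $O(\sqrt d)$ bits at any fixed accuracy. Part (b) shows that the tail term cannot be dropped at fixed $p$.

## 6 Conclusion

For Gaussian inputs and uniformly small Hermite tails, an activation is compressible exactly when a few rounds of linear measurements nearly determine the Jacobian, and a greedy rule finds those measurements. Our results concern input gradients, with an incoming gradient independent of the input. They count the memory kept between the two passes, and do not bound the time or workspace needed to compute the directions. An efficient implementation and an extension to non-Gaussian activations remain open.

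## Impact Statement

This work is theoretical and reports no experiments. Its worst-case constants should not be read as predictions of practical savings.

## A Proof

### A.1 Proof of Theorem 3.2

Write $g=f_{\le p}$. The constant $C_p=p^{O(p)}$ may change from line to line.

We call the indices of a tensor its *legs*. For a set $U$ of legs, $H_U$ is the tensor product of their spaces. The norm $\|Y\|_U$ is the operator norm of $Y$ viewed as a matrix with rows indexed by $U$ and columns by the other legs. The output leg is called $0$. For distinct input legs $i,j$, put
$$[\Theta]_{ij}=\max\{\|\Theta\|_U:\ i\in U,\ j\notin U,\ 0\notin U\}.$$

Let $\mathrm{He}_q$ be the Hermite tensor of order $q$. We use the Parseval identity and a decoupling formula:
$$\|\Phi\|_{L^2}^2=\sum_{q\ge0}\frac{\|\mathbb E[\Phi\otimes\mathrm{He}_q]\|^2}{q!},\qquad \mathrm{He}_q(x)=q^{q/2}\,\mathbb E[y_1\otimes\dots\otimes y_q\mid x].\tag{1}$$
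Here $y_1,\dots,y_q$ are independent standard Gaussians and $x=q^{-1/2}\sum_ay_a$. The second formula follows from Gaussian integration by parts and $\mathbb E[\Phi\otimes\mathrm{He}_q]=\mathbb ED^q\Phi$ for smooth $\Phi$. The tensors $T_n=\mathbb E[f\otimes\mathrm{He}_n]=\mathbb E[J\otimes\mathrm{He}_{n-1}]$ are symmetric in their $n$ input legs.

**Step 1: A short code limits correlation with tensors of small cut norm.**

**Lemma A.1.** *Let $2\le n\le p$, and fix distinct input legs $i,j$. For every square integrable $\Theta=\Theta(x)\in\mathbb R^m\otimes(\mathbb R^d)^{\otimes n}$,*
$$\mathbb E\langle\Theta,D^ng(x)\rangle\le C_p\Big(e(S)\|\Theta\|_{L^2}+\sigma S^{1/4}\,\|\Theta\|_{L^2}^{1/2}\,\big\|[\Theta]_{ij}\big\|_{L^2}^{1/2}\Big).$$

*Proof.* First let $\Theta$ be deterministic, so that the left side is $\langle\Theta,T_n\rangle$. Put $q=n-1$. Take an independent standard Gaussian $y_a$ for each input leg $a\ne j$, and set $x=q^{-1/2}\sum_ay_a$. Generate from $x$ any message $M$ with $I(x;M)\le S$.

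Let $z=(y_a)_{a\neq i,j}$. Contracting these legs of $\Theta$ gives a linear map $\Theta(z)$ from leg $i$ to legs $(0,j)$. By (1),
$$\langle\Theta,T_n\rangle=q^{q/2}\,\mathbb E\langle J-\mathbb EJ,\ \Theta(z)y_i\rangle .$$
Split $J-\mathbb EJ$ into $J-\mathbb E[J\mid M]$ and $\mathbb E[J\mid M]-\mathbb EJ$. The second part is a function of $M$ with $L^2$ norm at most $\sigma$. With $v=\mathbb E[y_i\mid M,z]$, we obtain
$$q^{-q/2}\langle\Theta,T_n\rangle\le\operatorname{err}(M)\|\Theta\|+\sigma\|\Theta(z)v\|_{L^2}.\tag{2}$$

Let $\Sigma(z)=\mathbb E[vv^\top\mid z]$. Jensen's inequality gives $\Sigma\preceq I$. A law with mean $v$ has relative entropy at least $\|v\|^2/2$ nats with respect to the standard Gaussian. Also $I(y_i;M,z)=I(y_i;M\mid z)\le S$. Therefore $\mathbb E\|\Sigma\|^2\le\mathbb E\operatorname{tr}\Sigma\le2S$, and
$$\mathbb E\|\Theta(z)v\|^2=\mathbb E\langle\Theta(z)^\top\Theta(z),\Sigma\rangle\le\sqrt{2S}\,\big(\mathbb E\|\Theta(z)^\top\Theta(z)\|^2\big)^{1/2}.\tag{3}$$

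For a matrix $X=\sum_a\xi_aX_a$ with independent standard Gaussian coefficients, Wick's formula gives
$$\mathbb E\|X^\top X\|^2\le\Big\|\sum_aX_aX_a^\top\Big\|^2+2\Big\|\sum_aX_a^\top X_a\Big\|^2 .$$
Here the crossing term is bounded by $\sum_{a,b}\|X_aX_b^\top\|^2=\|\sum_aX_a^\top X_a\|^2$. The two squared norms on the right are the sums of fourth powers of the singular values of the matrices obtained by adding the index $a$ to the columns or to the rows.

Apply this inequality to each of the $n-2$ contracted legs in turn. Every resulting matrix has $i$ on one side and $0,j$ on the other, so
$$\mathbb E\|\Theta(z)^\top\Theta(z)\|^2\le3^{n-2}[\Theta]_{ij}^2\|\Theta\|^2 .$$
Combining this with (2) and (3), and taking the infimum over $M$, proves the deterministic case.

For random $\Theta$, the Hermite expansion of $D^ng$ gives
$$\mathbb E\langle\Theta,D^ng\rangle=\sum_{q=0}^{p-n}\frac{\langle\Theta_q,T_{n+q}\rangle}{q!},\qquad\Theta_q=\mathbb E[\Theta\otimes\mathrm{He}_q].$$
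By Parseval, $\|\Theta_q\|\le\sqrt{q!}\,\|\Theta\|_{L^2}$. We claim that $[\Theta_q]_{ij}\le q^{q/2}\|[\Theta]_{ij}\|_{L^2}$, with $0^0=1$. For $q=0$ this is convexity.

For $q\ge1$, take unit tensors $\phi,\psi$ on the two sides of a cut allowed in $[\cdot]_{ij}$. Contract their new legs with the vectors $y_1,\dots,y_q$ of (1). Then
$$\langle\Theta_q,\phi\otimes\psi\rangle=q^{q/2}\,\mathbb E\langle\Theta,\phi(y)\otimes\psi(y)\rangle\le q^{q/2}\,\mathbb E\big([\Theta]_{ij}\,\|\phi(y)\|\,\|\psi(y)\|\big).$$
The tensors $\phi(y)$ and $\psi(y)$ are independent and have unit $L^2$ norm, so Cauchy–Schwarz proves the claim. Apply the deterministic case to each $\Theta_q$. ∎

**Step 2: Merging legs.** The sketch controls only the norms $\|Y\|_{\{a\}}$ of single legs, whereas Lemma A.1 involves all cuts that separate a pair. We connect the two with maps that make a group of legs behave like one leg.

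For a set $R$ of legs, a leg $t\in R$, and a symmetric matrix $B$ on $H_R$, define the norm
$$|B|_t=\max_{E\subseteq R\setminus\{t\}}\ \max_{u\in H_{R\setminus E},\ \|u\|=1}\|B(I_E\otimes u)\|,$$
where $\|B(I_E\otimes u)\|^2=\sum_\nu\|B(e_\nu\otimes u)\|^2$ for an orthonormal basis $(e_\nu)$ of $H_E$. Taking $E=\emptyset$ shows that $\|B\|_{\rm op}\le|B|_t$. We let $B$ act as the identity on legs outside $R$.

If $|B|_t\le1$, then for every tensor $\Theta$ and cut $U$,
$$\|B\Theta\|_U\le\begin{cases}\|\Theta\|_{U\setminus R},&t\notin U,\\ \|\Theta\|_{U\cup R},&t\in U.\end{cases}\tag{4}$$
To prove the first case, put $E=U\cap R$. Take unit tensors $\phi=\sum_\nu\phi_\nu\otimes e_\nu$ on $U$ and $\psi$ on its complement. Then
$$\langle B\Theta,\phi\otimes\psi\rangle=\sum_\nu\langle\Theta,\phi_\nu\otimes B(e_\nu\otimes\psi)\rangle\le\|\Theta\|_{U\setminus R}\sum_\nu\|\phi_\nu\|\,\|B(e_\nu\otimes\psi)\| .$$
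Expanding the legs of $\psi$ outside $R$ in an orthonormal basis gives $\sum_\nu\|B(e_\nu\otimes\psi)\|^2\le1$. So the last sum is at most $1$. The second case follows by taking complements.

**Lemma A.2.** *Let $Y$ have at most $N$ legs, including three distinct legs $r,s,t$. After possibly exchanging $s$ and $t$, there are a set $R\supseteq\{r,t\}$ with $s\notin R$ and a symmetric $B$ on $H_R$ such that*
$$|B|_t\le1,\qquad\|BY\|\ge(2N)^{-(|R|-1)}\|Y\| .$$

*Proof.* Suppose first that $r,s,t$ are the only legs. View $Y$ as matrices $Y_a$, with $a$ indexing $r$, rows indexing $s$, and columns indexing $t$. Maximize $\sum_a\langle Y_a,W_a\rangle$ subject to
$$\sum_aW_aW_a^\top\preceq I,\qquad\sum_aW_a^\top W_a\preceq I .$$
Choose the maximizer of least norm, which is measurable in $Y$. The problem is convex and strictly feasible, so there are Lagrange multipliers $\alpha,\beta\succeq0$ with
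$$Y_a=\alpha W_a+W_a\beta,\qquad\alpha\sum_aW_aW_a^\top=\alpha,\qquad\Big(\sum_aW_a^\top W_a\Big)\beta=\beta .$$
It follows that $\tilde\alpha:=\sum_aY_aW_a^\top=\alpha+\sum_aW_a\beta W_a^\top\succeq\alpha$. Likewise $\tilde\beta:=\sum_aW_a^\top Y_a\succeq\beta$. Hence
$$\|Y\|^2=\langle\alpha,\tilde\alpha\rangle+\langle\beta,\tilde\beta\rangle\le\|\tilde\alpha\|^2+\|\tilde\beta\|^2 .$$

View $W$ as a matrix with rows $s$ and columns $(r,t)$, and let $B^{(t)}=W^\top W$. Then $\|B^{(t)}\|_{\rm op}\le1$, and
$$\sum_a\|B^{(t)}(e_a\otimes u)\|^2\le\sum_a\|W_au\|^2\le\|u\|^2 .$$
Thus $|B^{(t)}|_t\le1$. Also $\langle Y,B^{(t)}Y\rangle=\|\tilde\alpha\|^2$. The symmetric construction gives $B^{(s)}$ on $(r,s)$ with $|B^{(s)}|_s\le1$, and
$$\langle Y,B^{(t)}Y\rangle+\langle Y,B^{(s)}Y\rangle\ge\|Y\|^2.\tag{5}$$

In general, contract all other legs with independent standard Gaussians $z$ and apply (5) for each $z$. After possibly exchanging $s$ and $t$, we have matrices $B(z)$ on $R=\{r,t\}$ with $|B(z)|_t\le1$ and
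$$\mathbb E\langle Y(z),B(z)Y(z)\rangle\ge\tfrac12\|Y\|^2 .$$

Now restore the contracted legs one at a time. Let $\xi$ be the Gaussian on the next leg $a$, and let $Y'$ be the tensor with that leg restored. With the remaining Gaussians fixed,
$$\mathbb E_\xi\langle Y'(\xi),B(\xi)Y'(\xi)\rangle=\langle Y',B_0Y'\rangle+\langle Y',B_2Y'\rangle,\tag{6}$$
where $B_0=\mathbb E_\xi B$ acts on $R$ and $B_2=\mathbb E_\xi[(\xi\xi^\top-I)\otimes B]$ acts on $R\cup\{a\}$. Convexity gives $|B_0|_t\le1$. To see that $|B_2|_t\le2$, fix $E$ and a unit $u$ as in the definition.

- If $a\in E$, then $B_2(I_E\otimes u)=\mathbb E_\xi[\mathrm{He}_2(\xi)\otimes B(\xi)(I_{E\setminus\{a\}}\otimes u)]$. By Parseval, its norm is at most $\sqrt2$.
- If $a\notin E$, let $u(\xi)$ be $u$ contracted with $\xi$. Then $B_2(I_E\otimes u)=\mathbb E_\xi[\xi\otimes B(\xi)(I_E\otimes u(\xi))]-B_0(I_E\otimes u)$. By Parseval, the first term has norm at most $\|u(\xi)\|_{L^2}=1$. The second also has norm at most $1$.

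Average (6) over the remaining Gaussians. Either the first term retains at least a fraction $1-1/N$ of the total, or the second retains at least a fraction $1/N$. In the first case continue with $B_0$. In the second continue with $B_2/2$ and add $a$ to $R$. At the end $B$ is deterministic, and
$$\langle Y,BY\rangle\ge\tfrac12(1-1/N)^{N-3}(2N)^{-(|R|-2)}\|Y\|^2\ge(2N)^{-(|R|-1)}\|Y\|^2,$$
since $N\ge3$. Cauchy–Schwarz finishes the proof. ∎

**Step 3: From single legs to a pair of legs.**

**Lemma A.3.** *Let the legs of $Y$ be $0$, $r$, and a nonempty set $A$, with at most $N$ legs in total. Suppose $\|Y\|_{\{a\}}\le\lambda$ for every $a\in A$. Then there are distinct $i\in A$ and $j\in A\cup\{r\}$, and a tensor $\Theta$, such that*
$$\langle\Theta,Y\rangle=\|Y\|^2,\qquad\|\Theta\|\le(2N)^{4|A|}\|Y\|,\qquad[\Theta]_{ij}\le(2N)^{4|A|}\lambda .$$

*Proof.* Assume $Y\ne0$ and induct on $|A|$. If $A=\{i\}$, take $j=r$ and $\Theta=Y$. The only allowed cut is $\{i\}$.

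Otherwise apply Lemma A.2 to $r$ and two legs $s,t\in A$. Put $Y'=BY$ and $A'=A\setminus R$. The set $A'$ contains $s$ but not $t$. Regard all of $R$ as a single leg of $Y'$, which takes the role of $r$. If $0\in R$, add a one-dimensional leg in the role of $0$.

Since $B$ is a contraction acting outside $A'$, we have $\|Y'\|_{\{a\}}\le\lambda$ for $a\in A'$. Induction gives $i$, $j'$ and $\Theta'$. Set $j=j'$ if $j'\in A'$, and set $j=t$ if $j'$ is the leg $R$. Define
$$\Theta=\frac{\|Y\|^2}{\|Y'\|^2}\,B\Theta' .$$
Then $\langle\Theta,Y\rangle=\|Y\|^2$. Because $|R|-1\le|A\cap R|+1\le2|A\cap R|$, the prefactor is at most $(2N)^{4|A\cap R|}$. This gives the bound on $\|\Theta\|$.

Let $U$ contain $i$ but neither $j$ nor $0$. Put $U'=U\setminus R$ if $t\notin U$, and $U'=U\cup R$ otherwise. The cut $U'$ does not split $R$. It contains $i$, and it contains neither $j'$ nor the leg $0$ of $Y'$. By (4),
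$$\|B\Theta'\|_U\le\|\Theta'\|_{U'}\le[\Theta']_{ij'} .$$
This gives the last bound. ∎

**Step 4: Each round removes one degree.** Recall that $F=Dg$ has degree at most $p-1$. Fix $t\le p-2$ and put $q=p-1-t$. Let $Y$ be the tensor $\mathbb E[D^qF\mid\omega_t]$ with its $q$ differentiation legs projected onto $\mathcal K_{t+1}$. It is a function of $\omega_t$, because $\mathcal K_{t+1}$ is.

Every unit $u\in\mathcal K_{t+1}$ satisfies $u^\top\Gamma_tu\le\operatorname{tr}\Gamma_t/k$. Apply Parseval to $\partial_uF$, conditionally on $\omega_t$. For each of the $q$ projected legs $a$, this gives
$$\|Y\|_{\{a\}}^2\le\lambda^2:=(q-1)!\,\operatorname{tr}\Gamma_t/k .$$
Also $\mathbb E\operatorname{tr}\Gamma_t\le\mathbb E\|DF\|^2\le p\sigma^2$. Hence $\|\lambda\|_{L^2}\le C_p\sigma/\sqrt k$.

Apply Lemma A.3 with $N=p+1$. Take $r$ to be the input leg of $F$, and take $A$ to be the $q$ projected legs, each with space $\mathcal K_{t+1}$. Choosing the first valid pair and the valid tensor of least norm makes $\Theta$ a measurable function of $\omega_t$. Since the legs of $\Theta$ in $A$ lie in $\mathcal K_{t+1}$,
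$$\mu_t^2:=\mathbb E\|Y\|^2=\mathbb E\langle\Theta,Y\rangle=\mathbb E\langle\Theta,D^{q+1}g(x)\rangle .$$

The pair $(i,j)$ may depend on $\omega_t$. However, $D^{q+1}g$ is symmetric in all its input legs, so we can permute the legs of $\Theta$ to make the pair fixed. Lemma A.1 then yields
$$\mu_t^2\le C_p\Big(e(S)\,\mu_t+\sigma^{3/2}(S/k)^{1/4}\mu_t^{1/2}\Big).$$
Considering which of the two terms is larger gives
$$\mu_t\le C_p\big(e(S)+\sigma(S/k)^{1/6}\big).\tag{7}$$

Given $\omega_t$, expand $F$ in Hermite polynomials of the Gaussian on $\mathcal K_t$. Let $b_t^2$ be the expected squared norm of the terms of degree at least $p-t$. Then $b_0=0$ and $b_{p-1}=\|F-\mathbb E[F\mid\omega]\|_{L^2}$.

Use a product Hermite basis adapted to $\mathcal K_{t+1}$ and its complement in $\mathcal K_t$. A term counted in $b_{t+1}$ has degree at least $q$ in $\mathcal K_{t+1}$. If its total degree is at least $q+1$, it is already counted in $b_t$. Otherwise it has degree exactly $q$ and involves only $\mathcal K_{t+1}$. Terms of this second kind have expected squared norm $\mu_t^2/q!$ in total. Therefore
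$$b_{t+1}^2\le b_t^2+\mu_t^2 .$$
Sum over $t$ and use (7). Since $\operatorname{err}(\omega)\le b_{p-1}+\tau_p$, the theorem follows. ∎

### A.2 Proof of Theorem 3.3 and Corollary 3.4

We may assume that the measurement vectors are orthonormal. Run the sketch on $\tilde x=\rho x+\sqrt{1-\rho^2}\,w$, where $w$ is an independent standard Gaussian and $1-\rho=\delta^2/(2p)$.

Given the earlier answers, each new answer is Gaussian with variance $1$. Given also $x$, it is Gaussian with variance $1-\rho^2$. By the chain rule,
$$I(x;\omega)=\frac\ell2\log_2\frac1{1-\rho^2}\le\frac\ell2\log_2\frac{2p}{\delta^2}.$$
The transcript predicts $Df(\tilde x)$ with error $\eta$. If $J_q$ is the Hermite component of $J$ of degree $q$, then
$$\mathbb E\|Df(x)-Df(\tilde x)\|^2=2\sum_{q\ge1}(1-\rho^q)\|J_q\|_{L^2}^2.\tag{8}$$
The right side is at most $\delta^2\sigma^2+2\tau_p^2$, and the triangle inequality proves the theorem.

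In the corollary, (b) implies (a) by the theorem just proved. For the other direction, choose $p$ with $\tau_p\le\delta\sigma/3$. Next choose $S=O(s_f)$ with $e(S)\le\delta\sigma/(3C_p)$. Theorem 3.2 with $k\ge(3C_p/\delta)^6S$ gives (b). ∎

### A.3 Proof of Theorem 3.5

**(a)** Repeat Step 4 without taking any measurements. Then $\mathcal K_t=\mathbb R^d$ and $\Gamma_t=\Gamma$ throughout. Every unit $u$ satisfies $u^\top\Gamma u\le\operatorname{tr}\Gamma/\kappa$, so $\kappa$ replaces $k$. Finally, $b_{p-1}^2=\sigma^2-\tau_p^2$.

**(b)** The first claim follows from (a) for small enough $c$. For the second, generate $r=\lfloor c\kappa/S\rfloor\ge c\kappa/(2S)$ copies of the message, independently given $x$. Together they carry at most $c\kappa$ bits of information about $x$. Averaging their estimates divides the mean squared error by $r$. Hence $\mathbb E\|\hat J-J\|^2\ge rc^2\sigma^2$. ∎

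### A.4 Proof of Theorem 5.1

We apply Theorem 3.5(a) with $p=3$. Constants here are absolute. Fix a query row $q_i$ and put $s^2=\|q_i\|^2/h$. Given $q_i$, the logits $z_j=\langle q_i,k_j\rangle/\sqrt h$ are independent $N(0,s^2)$ variables. Let $\pi=\operatorname{softmax}(z)$ and $\Lambda=\operatorname{diag}(\pi)-\pi\pi^\top$.

**Step 1: Size of the Jacobian.** Jensen's inequality gives $n\pi_j\le e^{z_j-\bar z}$, where $\bar z$ is the mean logit. So $\mathbb E(n\pi_j)^8\le\mathbb Ee^{32s^2}\le C$ for $h\ge128$.

After averaging over $V$, the derivatives of output row $i$ with respect to $V$, $K$ and $q_i$ have squared norms $h\|\pi\|^2$, $hs^2\|\Lambda\|^2$ and $\|\Lambda K\|^2$. We have $\|\Lambda\|\le\|\pi\|$, and row $j$ of $\Lambda K$ has norm at most $\pi_j\|k_j\|+\sum_l\pi_j\pi_l\|k_l\|$. By Hölder's inequality, each of the three squared norms has expectation $O(h/n)$. Thus $\sigma^2\le\|J\|_{L^2}^2\le Ch$.

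**Step 2: The cubic part.** Consider the entry of $T_3$ with output $(i,b)$ and inputs $q_{ia},k_{ja},v_{jb}$. By symmetry and Gaussian integration by parts, it equals
$$\mathbb E[\pi_jq_{ia}k_{ja}]=\frac{\mathbb E\langle\pi,z\rangle}{n\sqrt h}=\frac{\mathbb E[s^2(1-\|\pi\|^2)]}{n\sqrt h}.$$
The numerator is $1-O(1/n)$ by Step 1. For each fixed $n\ge2$ it is bounded below uniformly in $h$, because $s\in[1/2,2]$ with probability at least $1/2$. So it is at least an absolute $c>0$. There are $n^2h^2$ such entries, and therefore $\sigma^2-\tau_3^2\ge\|T_3\|^2/2\ge c^2h/2$.

**Step 3: Effective rank.** Attention is equivariant under permuting the queries, permuting keys and values together, rotating queries and keys together, and rotating the values. Hence each of the three diagonal blocks of $\Gamma$ has the form $(\alpha P+\beta(I-P))\otimes I_h$, where $P$ projects onto constant vectors in $\mathbb R^n$.

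Adding a common vector to all keys, or to all values, does not change $Df$. So $\alpha=0$ in those two blocks. Different queries affect different output rows, so $\alpha=\beta$ in the query block. All these properties pass to Hermite truncations.

Each block therefore has operator norm at most its trace divided by $(n-1)h$. The operator norm of a positive semidefinite matrix is at most the sum of those of its diagonal blocks, so $\kappa\ge(n-1)h$. Theorem 3.5(a), with $S$ a small multiple of $nh$, completes the proof. ∎

### A.5 Proof of Theorem 5.2

**(a) Number of rounds.** Let $L=p-2$, $u_0=y$ and $u_j=Z_ju_{j-1}/\sqrt s$. In round $j+1$, measure $u_j$ and the corresponding vector propagated from $y'$ through the transposed matrices. These vectors determine all partial derivatives. Each of the $p$ blocks of the gradient has mean zero and unit mean square norm, and $\nabla_{y'}f=u_L/\sqrt s$.

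Now take a sketch with $L$ rounds and $\ell=o(s^2)$ measurements. Strengthen it by revealing separately the contribution of each block $y,Z_1,\dots,Z_L,y'$ to each measurement. Given the transcript $\omega_j$ after round $j$, the blocks are then independent Gaussians with covariance at most $I$. Put
$$\bar Z_j=\mathbb E[Z_j\mid\omega_j],\qquad v_0=y,\qquad v_j=(Z_j-\bar Z_j)v_{j-1}/\sqrt s .$$
Given $\omega_j$ and $v_{j-1}$, the vector $v_j$ is a centered Gaussian with covariance at most $(\|v_{j-1}\|^2/s)I$. Consequently $\|v_j\|/\sqrt s$ has bounded fourth moment and $\mathbb E[v_L\mid\omega_L]=0$. Also $\mathbb E[v_jv_j^\top\mid\omega_j]\preceq c_jI$ for an $\omega_j$-measurable $c_j$ with $\mathbb Ec_j^2=O(1)$.

Given $\omega_{j-1}$, the matrix $\bar Z_j$ depends only on $Z_j$, so it is independent of $v_{j-1}$. Moreover, $\|\bar Z_j\|^2$ is stochastically dominated by $\chi^2_\ell$. Thus
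$$\mathbb E\|\bar Z_jv_{j-1}\|^2\le\mathbb E[c_{j-1}\|\bar Z_j\|^2]=O(\ell)=o(s^2).$$
We have
$$u_j-v_j=\big(Z_j(u_{j-1}-v_{j-1})+\bar Z_jv_{j-1}\big)/\sqrt s,$$
and $\|Z_j\|_{\rm op}/\sqrt s$ is bounded in probability. By induction, $\|u_L-v_L\|/\sqrt s\to0$ in probability. The convergence also holds in $L^2$, since the fourth moments are bounded. Hence $\mathbb E[\nabla_{y'}f\mid\omega_L]\to0$ in $L^2$, which proves the claim.

**(b) Dependence on the degree.** The Jacobian is the coordinate vector of the maximizing index $i^*$, so $e(\log_2d)=0$.

Consider $\ell=o(d/\log^3d)$ orthonormal measurement vectors $w_1,\dots,w_\ell$, chosen one at a time. At any time, let $m_i$ be the conditional mean of $x_i$, and let $a_i$ be the sum of $w_{t,i}^2$ over the measurements made so far. Then $m_i$ is a martingale with conditionally Gaussian increments and predictable variance $a_i$.

Choose $\theta$ with $\mathbb P(x_1>\theta)=(\log d)/d$, so that $\theta^2\le2\log d$. Put $a=1/(20\log^2d)$. Call $i$ *fresh* if $a_i\le a$ and $|m_i|\le1/\theta$. For a fresh index, the conditional probability of $x_i>\theta$ is at most
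$$\mathbb P(x_1>\theta-1/\theta)\le C(\log d)/d.\tag{9}$$

By the exponential martingale inequality, the probability that $|m_i|>1/\theta$ at some time with $a_i\le a$ is at most $2d^{-5}$. Outside these events, an index first ceases to be fresh only when $a_i$ passes $a$. By (9),
$$\mathbb E\sum_{t,i}w_{t,i}^2\,\mathbf 1\{i\text{ is fresh before step }t,\ x_i>\theta\}\le C\ell(\log d)/d=o(a).$$
By Markov's inequality, with probability $1-o(1)$ all indices with $x_i>\theta$ stay fresh.

Also $x_{i^*}>\theta$ with probability at least $1-1/d$. Using (9) once more, any guess of $i^*$ from $\omega$ succeeds with probability $o(1)$. Hence
$$\mathbb E\|\mathbb E[J\mid\omega]\|^2\le\mathbb E\max_i\mathbb P(i^*=i\mid\omega)=o(1),$$
and $\operatorname{err}(\omega)=1-o(1)$.

Finally, let $p=\lceil b\log d\rceil$, and let $\tilde x$ have correlation $\rho=1-1/p$ with $x$. Then
$$\mathbb E\big[\max_i\tilde x_i-\tilde x_{i^*}\big]\le\sqrt{2\log d}/p .$$
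The gap between the two largest coordinates of $\tilde x$, multiplied by $\sqrt{2\log d}$, converges in law to a standard exponential variable. So for every $\zeta>0$, the maximizing index changes with probability at most $\zeta+2/(b\zeta)+o(1)$.

By (8), this probability is at least $(1-e^{-1})\tau_p^2$. Thus $\tau_p\le1/2$ for a large absolute constant $b$ and all large $d$. Theorem 3.2 with $S=\log_2d$ and $k=\lfloor\sqrt d\rfloor$ now gives $\tfrac12-o(1)\le C_p(S/k)^{1/6}$. Therefore $C_p\ge d^{1/13}=e^{\Omega(p)}$ for large $d$. ∎
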